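# A Short Convergence Proof for an Iteration Involving Nonexpansive Retractions and Strict Pseudocontractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng and Shi proved that a viscosity-type iteration for a strict pseudocontraction converges strongly to the solution of a variational inequality. We give a short, self-contained proof. As in their theorem, the space is 2-uniformly smooth with a weakly sequentially continuous duality mapping, the variational inequality is assumed solvable, and the parameters obey the same restrictions. One splitting of the iteration step removes the need to prove beforehand that the iterates are bounded, are asymptotically regular, or approach the domain of the mapping. Their hypotheses of uniform convexity and sunniness, and their operator norm condition, are not used.

## 1. Introduction

Throughout, $E$ is a real smooth Banach space with normalized duality mapping $j$, and $C\subset E$ is nonempty, closed and convex. A mapping is *nonexpansive* if it is 1-Lipschitz. For $\lambda>0$, we call $T:C\to C$ a *$\lambda$-strict pseudocontraction* if

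$$
\langle (I-T)x-(I-T)y,\ j(x-y)\rangle\ \ge\ \lambda\|(I-T)x-(I-T)y\|^2,\qquad x,y\in C. \tag{1.1}
$$

Its fixed point set is written $\mathrm{Fix}(T)$.

Anchored iterations for finding fixed points go back to Halpern [1]. Moudafi [2] replaced the anchor by a contraction, and Yamada [3] used a strongly monotone operator. Zheng and Shi [4, Theorem 3.2] proved strong convergence of such a scheme for strict pseudocontractions. Their iterates may leave $C$, so a retraction $Q_C$ is applied before $T$. Their proof first bounds the iterates and obtains asymptotic regularity from Suzuki's lemma [5]. It then identifies the fixed points of an auxiliary nonexpansive mapping and quotes a demiclosedness principle and Xu's recursion lemma [6].

Suzuki's lemma is known to be avoidable in related problems. The usual substitute is Maingé's two-case argument [7] or a sequence lemma of the same kind; see [8–11]. The closest result is that of Song and Wang [10], who treat strict pseudocontractions with a constant anchor and iterates inside $C$. They do not need weak continuity of $j$, but they use the lemmas of Maingé and Xu and a convergence theorem for an implicit path. A direct adaptation of this approach to [4] must also control $x_n-Q_Cx_n$. The reason is that the residual of $T$ is evaluated at $Q_Cx_n$, whereas the variational inequality is tested at the iterates.

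In this paper we remove that mismatch. The step is a convex combination of a term based at $x_n$ and a term based at $Q_Cx_n$, perturbed by $-\alpha_nFx_n$ for a strongly accretive $F$. With $p$ the intended limit, we attach $Fx_n-Fp$ to the first term and $Fp$ to the second. The first term then contracts. In the second, the residual and the variational inequality appear at the same point $Q_Cx_n$. The theorem follows from the single recursion that results.

This splitting is our contribution, and we have not seen it elsewhere. The other steps are known ideas, which we prove where they occur and credit in Remark 3.5.

## 2. Preliminaries

The functional $j(x)\in E^*$ is determined by $\langle x,j(x)\rangle=\|x\|^2$ and $\|j(x)\|=\|x\|$. The mapping $j$ is *weakly sequentially continuous* if $x_n\rightharpoonup x$ implies $\langle w,j(x_n)\rangle\to\langle w,j(x)\rangle$ for every $w\in E$. The space $E$ is *2-uniformly smooth* if, for some $\kappa>0$,

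$$
\|x+y\|+\|x-y\|\le 2+2\kappa\|y\|^2\qquad\text{whenever }\|x\|=1,\ y\in E. \tag{2.1}
$$

We take only the following textbook facts for granted. Such a space is smooth and reflexive, so its bounded sequences have weakly convergent subsequences. Closed convex sets are weakly closed.

The hypotheses of [4] involve a constant $K$, which is specified by the following inequality of Xu [12]. For completeness we check that such a constant exists.

**Lemma 2.1.** *If $E$ is 2-uniformly smooth, there is $K>0$ such that*

$$
\|x+y\|^2\le\|x\|^2+2\langle y,j(x)\rangle+2K^2\|y\|^2,\qquad x,y\in E. \tag{2.2}
$$

*Proof.* Take $2K^2=1+4\kappa$. The case $x=0$ is clear, so by homogeneity let $\|x\|=1$. Put $h=\|x+y\|-1$, so that $|h|\le\|y\|$. Since $\|x-y\|\ge1-\langle y,j(x)\rangle$, (2.1) gives $h\le\langle y,j(x)\rangle+2\kappa\|y\|^2$. Insert both bounds in $\|x+y\|^2=1+2h+h^2$. □

From now on, $K$ is *any* positive constant for which (2.2) holds. In particular, it may be the constant used in [4].

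## 3. Main Results

We work under the following assumptions:

- **(H1)** $E$ is 2-uniformly smooth and $j$ is weakly sequentially continuous.
- **(H2)** $C\subset E$ is nonempty, closed and convex, and $Q_C:E\to C$ is a nonexpansive retraction, that is, a nonexpansive mapping that fixes every point of $C$.
- **(H3)** $T:C\to C$ is a $\lambda$-strict pseudocontraction.
- **(H4)** $F:E\to E$ is $L$-Lipschitz, and there is $\sigma>0$ with $\langle Fx-Fy,j(x-y)\rangle\ge\sigma\|x-y\|^2$ for all $x,y\in E$.

The variational inequality asks for $p\in\mathrm{Fix}(T)$ with

$$
\langle Fp,\ j(z-p)\rangle\ge0\qquad\text{for all }z\in\mathrm{Fix}(T). \tag{3.1}
$$

As in [4], its solvability is a hypothesis.

**Algorithm 3.1.** Fix $0<\eta<1$, $0<k<\lambda/K^2$ and $\{\alpha_n\}\subset(0,1)$. Starting from any $x_0\in E$, set

$$
x_{n+1}=(1-\eta)x_n+\eta\big[(1-k)Q_Cx_n+kTQ_Cx_n\big]-\alpha_nFx_n,\qquad n\ge0. \tag{3.2}
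$$

**Theorem 3.2.** *Assume (H1)–(H4), and let $p$ solve (3.1). If $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$, then the sequence of Algorithm 3.1 converges strongly to $p$. In particular, (3.1) has no other solution.*

*Proof.* Put $d_n=\|x_n-p\|$, $y_n=Q_Cx_n$ and $r_n=y_n-Ty_n$. By (H2) and (1.1),

$$
\|y_n-p\|\le d_n,\qquad \langle r_n,j(y_n-p)\rangle\ge\lambda\|r_n\|^2. \tag{3.3}
$$

First, we split (3.2) as $x_{n+1}-p=(1-\eta)u_n+\eta v_n$, where

$$
u_n=(x_n-p)-\frac{\alpha_n}{1-\eta}(Fx_n-Fp),\qquad
v_n=(y_n-p)-\Big(kr_n+\frac{\alpha_n}{\eta}Fp\Big).
$$

By (2.2) and (H4), for all large $n$,

$$
(1-\eta)\|u_n\|^2\le\Big(1-\eta-2\sigma\alpha_n+\frac{2K^2L^2\alpha_n^2}{1-\eta}\Big)d_n^2
\le\Big(1-\eta-\frac32\sigma\alpha_n\Big)d_n^2. \tag{3.4}
$$

Fix $\theta$ with $kK^2/\lambda<\theta<1$. By (2.2), (3.3) and the convexity bound $\|a+b\|^2\le\|a\|^2/\theta+\|b\|^2/(1-\theta)$,

$$
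\begin{aligned}
\eta\|v_n\|^2&\le\eta d_n^2-2\alpha_n\langle Fp,j(y_n-p)\rangle-2\eta k\lambda\|r_n\|^2+2\eta K^2\Big\|kr_n+\frac{\alpha_n}{\eta}Fp\Big\|^2\\
&\le\eta d_n^2-2\alpha_n\langle Fp,j(y_n-p)\rangle-c\|r_n\|^2+M\alpha_n^2,
\end{aligned}\tag{3.5}
$$

where $c=2\eta k(\lambda-kK^2/\theta)>0$ and $M=2K^2\|Fp\|^2/(\eta(1-\theta))$. Since $\|\cdot\|^2$ is convex, adding (3.4) and (3.5) gives, for all large $n$,

$$
d_{n+1}^2\le(1-\sigma\alpha_n)d_n^2+\alpha_ne_n, \tag{3.6}
$$

where

$$
e_n=M\alpha_n-2\langle Fp,j(y_n-p)\rangle-\frac\sigma2d_n^2-\frac{c}{\alpha_n}\|r_n\|^2 .
$$

Next, we claim that $\limsup_n e_n\le0$. Otherwise $e_n\ge\varepsilon>0$ along a subsequence, to which we restrict in this paragraph. Then

$$
\frac\sigma2d_n^2+\frac{c}{\alpha_n}\|r_n\|^2\le M+2\|Fp\|\,d_n .
$$

Hence $d_n$ is bounded, and therefore $\|r_n\|^2=O(\alpha_n)\to0$. By (3.3), $y_n$ is bounded too, so we may assume that $y_n\rightharpoonup z\in C$. By (1.1),

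$$
\lambda\|r_n-(z-Tz)\|^2\le\langle r_n-(z-Tz),\ j(y_n-z)\rangle. \tag{3.7}
$$

The right side tends to $0$, because $r_n\to0$ and the bounded sequence $j(y_n-z)$ tends weak\* to $0$. Thus $z=Tz$, and (3.1) yields the contradiction

$$
\varepsilon\le e_n\le M\alpha_n-2\langle Fp,j(y_n-p)\rangle\longrightarrow-2\langle Fp,j(z-p)\rangle\le0 .
$$

Finally, let $\varepsilon>0$. Choose $m$ such that (3.6), $\sigma\alpha_n\le1$ and $e_n\le\sigma\varepsilon$ hold for all $n\ge m$. For these $n$ we have $d_{n+1}^2-\varepsilon\le(1-\sigma\alpha_n)(d_n^2-\varepsilon)$. Since $\sum_n\alpha_n=\infty$, it follows that

$$
d_{n+1}^2-\varepsilon\le(d_m^2-\varepsilon)\prod_{i=m}^{n}(1-\sigma\alpha_i)\longrightarrow0. \tag{3.8}
$$

As $\varepsilon$ was arbitrary, $d_n\to0$. □

The scheme of Zheng and Shi is the following special case.

**Algorithm 3.3.** Let $\vartheta:E\to E$ be a $\rho$-contraction. Let $A:E\to E$ be bounded and linear, with $\langle Ax,j(x)\rangle\ge\gamma\|x\|^2$ for all $x\in E$. Let $\delta>0$ satisfy $\delta\rho<\gamma$. With $\eta$, $k$, $\{\alpha_n\}$ and $x_0$ as in Algorithm 3.1, set

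$$
x_{n+1}=\alpha_n\delta\vartheta(x_n)+\big[(1-\eta)I-\alpha_nA\big]x_n+\eta\big[(1-k)Q_Cx_n+kTQ_Cx_n\big]. \tag{3.9}
$$

**Corollary 3.4.** *Assume (H1)–(H3), and suppose that some $x^\dagger\in\mathrm{Fix}(T)$ satisfies*

$$
\langle(A-\delta\vartheta)x^\dagger,\ j(z-x^\dagger)\rangle\ge0\qquad\text{for all }z\in\mathrm{Fix}(T). \tag{3.10}
$$

*If $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$, then the sequence of Algorithm 3.3 converges strongly to $x^\dagger$, which is the only solution of (3.10).*

*Proof.* The mapping $F=A-\delta\vartheta$ satisfies (H4) with $L=\|A\|+\delta\rho$ and $\sigma=\gamma-\delta\rho$. For this $F$, (3.9) is (3.2) and (3.10) is (3.1). □

Corollary 3.4 contains [4, Theorem 3.2] in full. It covers the whole range $0<k<\lambda/K^2$, including any values $k>1$, for which $(1-k)I+kT$ need not map $C$ into itself. It omits the assumptions that $E$ is uniformly convex and that $Q_C$ is sunny. It also omits the condition

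$$
\|(1-\zeta)I-tA\|\le1-\zeta-t\qquad(\zeta,t>0,\ \zeta+t<1)
$$

imposed in [4, (C6)]. Read literally, that condition forces $A=I$, as one sees by taking $\zeta=1/2$ and $t\uparrow1/2$. Corollary 3.4 allows every bounded strongly positive $A$ with $\gamma>\delta\rho$.

**Remark 3.5.** Apart from the splitting, the ingredients of the proof have the following sources.

- Estimate (3.4) is the standard contraction estimate of the hybrid steepest descent method [3].
- Without the term $Fp$, (3.5) is the computation behind Zhou's inequality [13, Lemma 1.2], which is also used in [10].
- Placing the squared residual, divided by $\alpha_n$, inside $e_n$ is a device we recall from Hilbert space work on split feasibility and fixed point problems, for instance by Y. Yao and coauthors. We have not traced its first appearance. It serves the same purpose as the sequence lemmas in [7, 9, 11].
- Line (3.7) is a form of Browder's monotonicity argument for demiclosedness [14].
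- Line (3.8) is the usual proof of the basic case of Xu's lemma [6].
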